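\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}^+}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{The Exact Tradeoff Between Rate and Sensing Mutual Information in Large Isotropic Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal must be random to carry data, and this randomness reduces the sensing mutual information (SMI). The loss is known for Gaussian signals, but the best rate at a prescribed SMI is not. This paper determines that rate over all input distributions, at every signal-to-noise ratio (SNR), when the numbers of streams $K$ and frames $N$ grow with $K/N\to c\in(0,1)$. We assume a communication channel with equal singular values and a Gaussian target that is white on the transmit side. The receive correlation may have any finite set of eigenvalues. The limiting tradeoff is a strictly concave maximization over the spectrum of the signal. We solve it in closed form on an arc next to capacity under an explicit SNR condition. At high communication SNR, the closed form reaches to within any given margin of the maximum SMI. We also show that the rate loss near capacity is a power of the SMI gain and compute the exponent, which equals two below an explicit threshold and exceeds two above it. Finally, we find the finite sensing price above which semi-unitary signals are optimal.
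\end{abstract}

\section{Introduction}

In integrated sensing and communications (ISAC), one waveform carries a message and probes a target. Communication favors Gaussian signals, whereas sensing favors signals with a deterministic sample covariance. Xiong \emph{et al.} \cite{xiong} identified this deterministic-random tradeoff and studied its two end points. Xie \emph{et al.} \cite{xie} considered the regime where the number of frames is comparable to the number of streams, so that the tradeoff is a leading-order effect. They evaluated the sensing mutual information (SMI) of precoded Gaussian signals and optimized the precoder. A rate constraint was added in \cite{xie2}. These works keep the data Gaussian, so they do not say how much of the lost SMI can be recovered, or at what cost in rate.

Several recent papers study the boundary between the end points. Wang, Wang and Caire gave variational conditions and a numerical method for small dimensions \cite{wang1}. For one transmit antenna, they proved that the optimal power distribution is discrete away from capacity \cite{wang2}. Khan \cite{khan} found the boundary up to order $1/N$ when the number of frames $N$ grows and the number of antennas is fixed. To our knowledge, the boundary has not been determined in the proportional regime of \cite{xie}.

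This paper has two aims: to find that boundary, and to construct signals that attain it. We treat isotropic channels, in which signal randomness is the only source of conflict between the two tasks. Proposition~\ref{region} gives the whole limiting boundary at every signal-to-noise ratio (SNR). Propositions~\ref{closed} and~\ref{range} give it in closed form near capacity under an SNR condition, and away from the sensing-optimal end at high communication SNR. Propositions~\ref{exponent} and~\ref{corner} give its shape at both ends for all SNRs.

Several tools come from earlier work. The mutual information of a rotationally invariant signal with a \emph{given} spectrum was computed in \cite{pbm,pm,gh} under various regularity assumptions. We express it through rectangular free entropy \cite{bg}. Our analysis uses the information-plus-noise equation \cite{ds1,ds2}, its log-determinant formula \cite{hln}, and a subordination domain in the spirit of \cite{biane}. Laguerre gases deformed by a log-determinant were solved in \cite{kaz,chen} to study outage. We show that their free deconvolutions \cite{rd} give optimal ISAC signals.

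Section II describes the model. Section III characterizes the boundary, and Section IV constructs optimal signals. Section V treats the two ends, and Section VI concludes. The proofs are in the appendices.

\section{System Model}

A block $\X\in\mathbb{C}^{K\times N}$ is sent in each coherent processing interval, with $\E\,\mathrm{tr}\,\X\X^\HH\le KP$. We let $K,N\to\infty$ with $K/N\to c\in(0,1)$, and write $\kappa=1-c$. The two receivers observe
\begin{equation}
\Y=\X+\Z,\qquad \Y_s=\mathbf{H}\X+\mathbf{N}_s .
\end{equation}
The entries of $\Z$ are i.i.d.\ $\mathcal{CN}(0,1/N)$, so $P>0$ is the communication SNR. Any known channel with $K$ equal nonzero singular values reduces to this form.

The sensing model is that of \cite{xie} with $\mathbf{R}_T=\mathbf{I}_K$. The sensing receiver knows $\X$, its noise is white Gaussian with variance $\sigma^2$, and $\mathrm{vec}(\mathbf{H}^\HH)\sim\mathcal{CN}(\mathbf{0},\mathbf{R}_R\otimes\mathbf{I}_K)$. The nonzero eigenvalues of $\sigma^{-2}\mathbf{R}_R$ take fixed values $\lambda_1>\dots>\lambda_J$ in fixed positive proportions $a_1,\dots,a_J$.

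Let $\mu_\X$ be the empirical eigenvalue distribution of $\X\X^\HH$, which we call the spectrum of $\X$. The SMI $I(\mathbf{H};\Y_s|\X)$, divided by $K\,\mathrm{rank}(\mathbf{R}_R)$, equals $\E\int f\,d\mu_\X$, where
\begin{equation}
f(x)=\sum_{j=1}^J a_j\log(1+\lambda_jx).
\end{equation}
With coding over many blocks, the largest rate per entry at normalized SMI $S$ is the capacity-cost function
\begin{equation}
R_K(S)=\sup\Big\{\frac{I(\X;\Y)}{KN}:\ \E\!\int\! x\,d\mu_\X\le P,\ \ \E\!\int\! f\,d\mu_\X\ge S\Big\}.
\end{equation}
The supremum is over all distributions of $\X$.

White Gaussian signals achieve the capacity $C=\log(1+P)$. Their spectrum tends to the Mar\v{c}enko--Pastur law $\mu_G$ of mean $P$, and their SMI tends to $S_G=\int f\,d\mu_G$. No fixed precoder $\mathbf{F}$ gives a larger SMI, because the SMI is concave and unitarily invariant in $\mathbf{F}\mathbf{F}^\HH$. By Jensen's inequality the largest possible SMI is $S_{\max}=f(P)$, and it requires a semi-unitary signal, $\X\X^\HH=P\mathbf{I}$. The range of interest is therefore $S_G\le S\le S_{\max}$.

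\section{The Rate--SMI Boundary}

\subsection{Rate of a given spectrum}
Let $\M$ be the set of probability measures on $[0,\infty)$ with finite mean. Let $d(\mu,\mu')$ be the quadratic Wasserstein distance between the laws of $\sqrt{x}$ under $\mu$ and $\mu'$. Write
\[
G_\mu(z)=\int\frac{d\mu(x)}{z-x},\qquad U_\mu(z)=\int\log(z-x)\,d\mu(x).
\]
If $\mu_\X\to\mu$, then $\mu_\Y$ tends to a law $\nu[\mu]$, described in Lemma~\ref{ds}. Define
\begin{align}
\chi(\nu)&=c\iint\log|y-y'|\,d\nu(y)\,d\nu(y')+\kappa\int\log y\,d\nu(y),\\
r(\mu)&=\chi(\nu[\mu])-\chi_0,\qquad \chi_0=\chi(\nu[\delta_0]).
\end{align}
We need the following version of the formulas in \cite{pbm,pm}, which allows atoms and unbounded support.

\begin{proposition}\label{rate}
Let $\X=\mathbf{U}\boldsymbol{\Sigma}\mathbf{V}$, where $\boldsymbol{\Sigma}$ is deterministic and $\mathbf{U},\mathbf{V}$ are independent Haar unitary matrices. If $d(\mu_\X,\mu)\to0$ for some $\mu\in\M$, then $I(\X;\Y)/(KN)\to r(\mu)$. Moreover, $r$ is finite and $d$-continuous on $\M$.
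\end{proposition}

\emph{Proof:} See Appendix~\ref{Arate}. \hfill$\blacksquare$

\subsection{Optimization over all inputs}
Mutual information is concave in the distribution of $\X$. This does not imply that $r$ is concave, since a mixture of two spectra places both sets of eigenvalues in a single matrix. A separate argument is needed.

\begin{proposition}\label{concave}
The functional $r$ is strictly concave on $\M$.
\end{proposition}

\emph{Proof:} See Appendix~\ref{Aconcave}. \hfill$\blacksquare$

\begin{proposition}\label{region}
In the model of Section II, for every $P>0$ and $S\le S_{\max}$,
\begin{equation}\label{program}
\lim_{K\to\infty}R_K(S)=R(S)\triangleq\max\Big\{r(\mu):\ \mu\in\M,\ \int x\,d\mu\le P,\ \int f\,d\mu\ge S\Big\}.
\end{equation}
The maximizer $\mu_S$ is unique, and $R$ is strictly concave on $[S_G,S_{\max}]$. For every sequence of feasible inputs whose rates tend to $R(S)$, the spectrum $\mu_\X$ tends weakly to $\mu_S$ in probability.
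\end{proposition}

\emph{Proof:} See Appendix~\ref{Aregion}. \hfill$\blacksquare$

Thus each boundary point has exactly one optimal spectrum. It is attained by fixing the singular values and putting the data in the singular vectors. Time sharing between two distinct points of this arc is strictly suboptimal.

\section{Optimal Signal Design}

\subsection{A closed-form solution}
We specify the spectrum at the communication receiver and then remove the noise. For $\ell>0$ and $0<p<1$, let
\[
z(w)=\ell(1+pw)(1+p/w).
\]
Let $b(w)$ be a real rational function with $b(w)=1-c/z(w)+O(w^{-2})$ at infinity, and put
\[
\omega(w)=b(w)\big(z(w)b(w)-\kappa\big).
\]
We call $b$ \emph{admissible} if the following hold for some $\varrho>0$.
\begin{itemize}
\item[(A1)] $\omega$ has no pole in $\varrho\le|w|<\infty$, and $\im\omega<0$ when $|w|=\varrho$ and $\im w>0$.
\item[(A2)] $\im b>0$ and $\omega\notin(-\infty,0)$ when $|w|>\varrho$ and $\im w>0$.
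\end{itemize}
By Lemma~\ref{deconv}, an admissible $b$ defines a spectrum $\mu\in\M$ through
\begin{equation}\label{mudef}
G_\mu(\omega(w))=\frac1c\Big(\frac1{b(w)}-1\Big)\qquad\text{for large }|w|.
\end{equation}

Now take $0<p\le\sqrt c$ and $g_1,\dots,g_J\in(0,1)$. Put $g_0=p$, $B_0=\kappa$ and $B_j=\beta a_j$ for $j\ge1$. The number $\beta\ge0$ is fixed by
\[
\sum_{j=0}^Je_j=c,\qquad e_j=\frac{B_jg_j^2}{1-g_j^2}.
\]
Define
\begin{equation}\label{family}
\gamma=\frac1c\sum_{j=0}^Je_jg_j,\qquad \ell=\frac{1+P}{1+p^2-p\gamma},\qquad b(w)=1-\frac1{\ell p}\sum_{j=0}^J\frac{e_j}{w+g_j}.
\end{equation}
Write $z_j=z(-1/g_j)$, $b_j=b(-1/g_j)$ and $\Lambda(x)=-\log(1-x)-x$.

\begin{proposition}\label{closed}
Suppose that $b$ in \eqref{family} is admissible and that
\begin{equation}\label{match}
\omega(-1/g_j)=-1/\lambda_j,\qquad j=1,\dots,J.
\end{equation}
Then \eqref{mudef} defines the optimal spectrum $\mu_S$ at the boundary point
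\begin{align}
S&=\sum_{j=1}^Ja_j\Big\{\log\frac{\lambda_j\ell p}{g_j}-\gamma g_j+\frac1c\Big[\sum_{i=0}^JB_i\Lambda(g_ig_j)-z_j(1-b_j)^2-\kappa(\log b_j-b_j+1)\Big]\Big\},\label{Sform}\\
R(S)&=\log\ell+c\log p-\frac{c\gamma^2}2-\kappa p\gamma+\frac1{2c}\Big[\kappa^2\Lambda(p^2)-\sum_{i,j=1}^JB_iB_j\Lambda(g_ig_j)\Big]-\chi_0,\label{Rform}
\end{align}
where $\chi_0=\frac c2\log c-\frac{c^2}2-\kappa c+\frac{\kappa^2}{2c}\Lambda(c)$. This point maximizes $R(S)+\beta S$.
\end{proposition}

\emph{Proof:} See Appendix~\ref{Aclosed}. \hfill$\blacksquare$

The choice $p=\sqrt c$ gives $\beta=0$ and the Gaussian signal of \cite{xie}. Smaller values of $p$ correspond to a positive sensing price $\beta$.

\subsection{Range of the closed form}
Let $\theta=P/(1+P)$. Let $q_j\in(0,\sqrt c)$ be the solution of
\begin{equation}\label{qdef}
\lambda_jP(\sqrt c-q_j)(1-\sqrt c\,q_j)=q_j ,
\end{equation}
and put $q=q_1=\max_jq_j$. The number $\theta$ depends only on the communication SNR. The number $q$ depends only on $c$ and the largest sensing SNR $\lambda_1P$.

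\begin{proposition}\label{range}
(a) If $q<\theta^2$, there is $S_1>S_G$ such that Proposition~\ref{closed} gives every boundary point with $S_G\le S\le S_1$.

(b) For each $\eta>0$ there is $P_0$, depending only on $c$ and $\eta$, such that for $P\ge P_0$ Proposition~\ref{closed} gives every boundary point with $S_G\le S\le S_{\max}-\eta$.
\end{proposition}

\emph{Proof:} See Appendix~\ref{Aclosed}. \hfill$\blacksquare$

Part (b) does not restrict the $\lambda_j$, so the sensing link may be much stronger than the communication link. The same is true of part (a) once $\theta^2\ge\sqrt c$.

\section{The Two Ends of the Boundary}

\subsection{Rate loss near capacity}
The next result gives the cost of a small improvement on the SMI of Gaussian signals. It holds whether or not the closed form applies.

\begin{proposition}\label{exponent}
In the model of Section II, for every $P>0$,
\begin{equation}\label{expo}
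\lim_{S\downarrow S_G}\frac{\log\big(C-R(S)\big)}{\log(S-S_G)}=2\max\Big\{1,\frac{\log\theta}{\log q}\Big\}.
\end{equation}
\end{proposition}

\emph{Proof:} See Appendix~\ref{Aexponent}. \hfill$\blacksquare$

The transition at $q=\theta$ has a simple interpretation. A ripple with $n$ sign changes in the spectrum reaches the communication receiver attenuated by about $\theta^n$, and it changes the SMI by about $q^n$. When $q>\theta$, fine ripples improve sensing while the received signal stays almost Gaussian. For example, $c=1/2$, $P=1$ and $\lambda_1=10$ give $q\approx0.602$ and an exponent of about $2.73$.

\subsection{Optimality of semi-unitary signals}
Let $\nu=\nu[\delta_P]$, and let $\omega(z)$ be the corresponding function in Lemma~\ref{ds}, which is found by solving a cubic equation. Put
\begin{equation}\label{phi}
\varphi(x)=2c\int\log|\omega(y)-x|\,d\nu(y)+\kappa\log|\omega(0)-x|.
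\end{equation}

\begin{proposition}\label{corner}
In the model of Section II, for every $P>0$,
\begin{equation}\label{slope}
\lim_{S\uparrow S_{\max}}\frac{R(S)-R(S_{\max})}{S_{\max}-S}=\beta_*\triangleq\sup_{x>0,\,x\ne P}\frac{\varphi(x)-\varphi(P)-\varphi'(P)(x-P)}{f(P)+f'(P)(x-P)-f(x)},
\end{equation}
and $0<\beta_*<\infty$. Hence $S_{\max}$ maximizes $R(S)+\beta S$ if and only if $\beta\ge\beta_*$.
\end{proposition}

\emph{Proof:} See Appendix~\ref{Acorner}. \hfill$\blacksquare$

Related threshold prices were found for one antenna in \cite{wang2}, and for a fixed number of antennas and long blocks in \cite{khan}.

\section{Conclusion}
This paper determined the limiting tradeoff between rate and SMI for isotropic Gaussian channels with $K/N\to c\in(0,1)$. It gave the optimal spectra explicitly in the ranges of Proposition~\ref{range}, and found the exponent at capacity and the slope at maximum SMI for all SNRs. Outside those ranges the boundary is given by the concave program \eqref{program}, for which we have no general closed form. Unequal channel gains and a general $\mathbf{R}_T$ are not covered, because the rate and the SMI then depend on more than the spectrum.

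\appendices

\section{Proof of Proposition~\ref{rate}}\label{Arate}

We use the following results of Dozier and Silverstein.

\begin{lemma}[\cite{ds1,ds2}]\label{ds}
If $\mu_\X\to\mu$ weakly almost surely, then $\mu_\Y$ converges weakly almost surely to a law $\nu=\nu[\mu]$ that depends only on $\mu$ and $c$. For $z$ in the upper half-plane $\Cp$, put $b=1-cG_\nu(z)$ and $\omega=b(zb-\kappa)$. Then
\begin{equation}\label{dseq}
1/b=1+cG_\mu(\omega),\qquad |G_\nu(z)|\le(c|z|)^{-1/2}.
\end{equation}
\end{lemma}

Since $\im b>0$, equation \eqref{dseq} forces $\im\omega>0$. It also gives $H_\mu(\omega(z))=z$, where
\[
H_\mu(\omega)=\omega\big(1+cG_\mu(\omega)\big)^2+\kappa\big(1+cG_\mu(\omega)\big).
\]
So $\omega$ is injective on $\Cp$. The law $\nu$ has a density bounded by $1/(\pi\sqrt{cy})$. A diagonal argument shows that $\mu\mapsto\nu[\mu]$ is weakly continuous.

If $d(\mu_\X,\mu)\to0$, then $\E\,d(\mu_\Y,\nu)^2\to0$ and $\int y\,d\nu=1+\int x\,d\mu$. For bounded $\|\X\|$ this follows from the lemma and the bounded moments of $\|\Z\|$. In general, truncate the singular values of $\X$ and use Mirsky's inequality $d(\mu_{\mathbf A},\mu_{\mathbf B})\le\|\mathbf A-\mathbf B\|_F/\sqrt K$. The finite mean and the density bound make $\chi(\nu)$ and the differential entropy $h(\nu)$ finite.

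\emph{Upper bound.} Let $\mathbf y$ list the eigenvalues of $\Y\Y^\HH$ in random order. For a bi-unitarily invariant $\Y$, the Jacobian of the singular value decomposition gives
\begin{equation}\label{jac}
h(\Y)=C_K+h(\mathbf y)+\E\mathcal J(\mathbf y),\qquad \mathcal J(\mathbf y)=\sum_{i\ne j}\log|y_i-y_j|+(N-K)\sum_i\log y_i .
\end{equation}
Here $C_K$ depends only on the dimensions. Random rotation does not decrease entropy, and $h(\mathbf y)\le O(K)$ when the average power is bounded. Hence every input of bounded average power satisfies
\begin{equation}\label{upper}
\frac{h(\Y)-C_K}{KN}\le\E\,j_K(\X)+o(1),\qquad j_K(\X)=\frac{\E[\mathcal J(\mathbf y)|\X]}{KN}\le2\log\Big(2+\int x\,d\mu_\X\Big).
\end{equation}
If deterministic matrices $\X_K$ have spectra with bounded means that tend weakly to $\mu$, then
\begin{equation}\label{usc}
\limsup j_K(\X_K)\le\chi(\nu[\mu]).
\end{equation}
To see this, replace each logarithm by $\max(\log,-M)$, apply Lemma~\ref{ds}, and let $M\to\infty$. The bounded means make the logarithmic tails uniformly integrable.

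\emph{Lower bound.} We use the coupling method of \cite{pw}. Let $\X$ be as in the proposition, and let $p_\Y$ be the density of $\Y$. Since $\nabla\log p_\Y=-2N(\Y-\E[\X|\Y])$, any $\Y'$ coupled with $\Y$ satisfies
\begin{equation}\label{couple}
h(\Y')\le-\E\log p_\Y(\Y')\le h(\Y)+2N\,\E\big[\|\Y-\Y'\|_F(\|\Y\|_F+\|\Y'\|_F+\|\X\|_F)\big].
\end{equation}
Let $\Y'$ be bi-unitarily invariant with squared singular values drawn i.i.d.\ from $\nu$. By \eqref{jac}, $(h(\Y')-C_K)/(KN)\to\chi(\nu)$. If $\Y$ and $\Y'$ share their ordered singular vectors, then $\E\|\Y-\Y'\|_F^2=o(K)$.

Together with the upper bound, \eqref{couple} now gives $(h(\Y)-C_K)/(KN)\to\chi(\nu)$. Subtracting the case $\X=\mathbf 0$ proves the limit. Applying \eqref{couple} to two inputs with the same $\mathbf U,\mathbf V,\Z$ proves that $r$ is $d$-continuous.

\section{Proof of Proposition~\ref{concave}}\label{Aconcave}

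For compactly supported $\mu$ and large $|z|$,
\begin{equation}\label{pot}
cU_\nu(z)=cU_\mu(\omega)+z(1-b)^2+\kappa(\log b-b+1),\qquad\omega=b(zb-\kappa).
\end{equation}
This is a form of the formula in \cite{hln}. By \eqref{dseq}, both sides have the same derivative in $z$, and their difference vanishes at infinity. Equation \eqref{dseq} also shows that the right side is stationary in $b$. Hence, along a smooth family of spectra,
\begin{equation}\label{var}
\dot U_\nu(z)=\dot U_\mu(\omega(z)),
\end{equation}
where the dot is the derivative in the parameter at a fixed argument.

Let $\mu_0,\mu_1$ be finitely supported in $(0,\infty)$. Put $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$, $\nu_\tau=\nu[\mu_\tau]$ and $F=G_{\mu_1}-G_{\mu_0}$.

\emph{Step 1: Regularity.} Clearing denominators in \eqref{dseq} gives a polynomial equation for $b$ whose coefficients are polynomials in $(z,\tau)$. Its leading coefficient is, up to sign, a power of $z$, and its constant term is nonzero. At a real $z\ne0$ the cluster set of $b$ is therefore finite, and it is connected. So $b$ and $\omega$ extend to real $z\neq0$ as continuous semialgebraic functions of $(z,\tau)$, for $0\le\tau\le1$. The same equation shows that $b\ne0$ and that $\omega$ is never an atom of $\mu_\tau$.

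\emph{Step 2: A Lipschitz property of the boundary curve.} Fix $\tau$ and consider the points $y>0$ with $\im b(y)>0$. Put $s=\sqrt y$ and $k=\kappa/(2s)$. Define $\xi,\zeta$ and real numbers $m,t$ by
\[
\xi=sb=m+k+it,\qquad \zeta=\xi-\kappa/s=m-k+it .
\]
Then $t>0$ and $\omega=\xi\zeta=m^2-t^2-k^2+2imt$, so $m\ge0$. Equation \eqref{dseq} becomes
\begin{equation}\label{pair}
s=\xi+c\xi G_{\mu_\tau}(\xi\zeta)=\zeta+c\zeta G_{\mu_\tau}(\xi\zeta)+\kappa/\xi .
\end{equation}
For two solutions of \eqref{pair}, let $\Delta$ denote the first minus the second, and write
\[
\langle\psi\rangle=c\int\frac{\psi(x)\,d\mu_\tau(x)}{(\omega_1-x)(\omega_2-x)}.
\]
Subtraction gives
\begin{equation}\label{diff}
\begin{pmatrix}\Delta\xi-\Delta s\\ \Delta\zeta-\Delta s\end{pmatrix}=\mathbf T\begin{pmatrix}\Delta\xi\\ \Delta\zeta\end{pmatrix},\qquad
\mathbf T=\begin{pmatrix}\langle x\rangle&\xi_1\xi_2\langle1\rangle\\ \zeta_1\zeta_2\langle1\rangle+\kappa/(\xi_1\xi_2)&\langle x\rangle\end{pmatrix}.
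\end{equation}

First pair a solution with its complex conjugate. Then $\Delta s=0$, $\Delta\xi=\Delta\zeta=2it$, and $\mathbf T$ has nonnegative entries. So both rows of $\mathbf T$ sum to one. The Cauchy--Schwarz inequality in \eqref{pair} then gives $|s-\xi|\le1$ and $|s-\zeta|\le1$. The imaginary part of \eqref{dseq} gives $y\im b=|\xi|^2\langle1\rangle\im\omega$. Hence
\begin{equation}\label{bounds}
t\le1,\qquad k\le1,\qquad \im\omega\ge y\im b .
\end{equation}
In particular $\nu_\tau$ is supported in $[\kappa^2/4,\infty)$, so $b$ and $\omega$ are analytic near $z=0$.

Next take two points with $s_1>s_2$. By Cauchy--Schwarz and the row sums just found, the absolute row sums of $\mathbf T$ are at most one. We have $\Delta\zeta=\Delta\xi+e$ with $e=-2\Delta k>0$, and $|\Delta\zeta|^2-|\Delta\xi|^2=2e\,\Delta m$. Suppose that $\Delta m<0$. Then $|\Delta\zeta|<|\Delta\xi|$, so \eqref{diff} gives $|\Delta\xi-\Delta s|\le|\Delta\xi|$. This forces $\re\Delta\xi>0$, and thus $\Delta m=\re\Delta\xi+e/2>0$, a contradiction. Therefore $m$ is nondecreasing in $y$, while $k$ is decreasing.

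Put $W(y)=m^2+t^2+k^2$. Expanding both sides shows that
\[
|\Delta\omega|^2-(\Delta W)^2=4(m_1t_2-m_2t_1)^2-4(m_1^2-m_2^2)(k_1^2-k_2^2),
\]
and the right side is nonnegative. Consequently
\[
\widetilde W(v)=\max\Big\{0,\ \sup_y\big(W(y)-|v-\omega(y)|\big)\Big\},\qquad v\in\mathbb C,
\]
is $1$-Lipschitz and satisfies $\widetilde W(\omega(y))=W(y)$.

By \eqref{bounds}, $W-\re\omega\le4$. So $\widetilde W$ vanishes on the quadrant $Q=\{\re v<-4,\ \im v>0\}$. The non-real boundary points of $\Omega=\omega(\Cp)$ have real part at least $-2$. Since $Q$ is connected and meets $\Omega$ near infinity, $Q\subset\Omega$.

\emph{Step 3: The second derivative.} Put $L(z)=(U_{\mu_1}-U_{\mu_0})(\omega(z))$ and $\Psi(z)=F(\omega(z))^2\omega'(z)$. By \eqref{var} and analytic continuation, $\partial_\tau U_{\nu_\tau}=L$ on $\Cp$. For $0<\tau<1$, the integrated form of its real part extends to the real line by continuity. The density of $\nu_\tau$ is $\im b/(\pi c)$, and the increment of the double integral in $\chi$ is $\int\re(U_{\nu_{\tau'}}-U_{\nu_\tau})\,d(\nu_{\tau'}+\nu_\tau)$. It follows that
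\begin{equation}\label{first}
\frac{d}{d\tau}r(\mu_\tau)=\frac2\pi\int\re L(y)\,\im b(y)\,dy+\kappa\re L(0).
\end{equation}

We also have $\partial_\tau b=-cL'$, and hence $\partial_\tau L=-c(2zb-\kappa)\Psi$. By the implicit function theorem, these formulas hold on the real line except at the finitely many $y$ where $H'_{\mu_\tau}(\omega(y))=0$.

A continuous semialgebraic function on a compact interval is absolutely continuous. In a semialgebraic family, the number of intervals of monotonicity is uniformly bounded. Thus $\int|\omega'(y)|\,dy$ over a fixed bounded interval is bounded uniformly in $\tau$. By Fubini's theorem, \eqref{first} is locally absolutely continuous on $(0,1)$, and almost everywhere
\begin{equation}\label{second}
\frac{d^2}{d\tau^2}r(\mu_\tau)=-\frac{2c}\pi\int\Big[\re L\,\im L'+\im b\,\re\big((2yb-\kappa)\Psi\big)\Big]dy+c\kappa^2\Psi(0).
\end{equation}

The functions $L'$ and $\Psi$ have only integrable algebraic singularities on the real line. At infinity, $L=O(z^{-1})$ and $\Psi=O(z^{-4})$. The theorems of Green and Cauchy give
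\[
\int\re L\,\im L'\,dy=\iint_\Omega|F|^2,\qquad \int\omega\Psi\,dy=0,\qquad \Psi(0)=\frac1\pi\int\frac{\im\Psi}{y}\,dy .
\]
Moreover $(2yb-\kappa)\im b=\im\omega+2it^2$, and $W=\re\omega+2t^2+\kappa^2/(2y)$. Substitution in \eqref{second} yields
\begin{equation}\label{hess}
\frac{d^2}{d\tau^2}r(\mu_\tau)=-\frac{2c}\pi\Big[\iint_\Omega|F|^2-\int W\,\im\Psi\,dy\Big].
\end{equation}

\emph{Step 4: The sign.} Almost everywhere on the set where $\im b=0$, we have $\im\Psi=0$. So $W$ can be replaced by $\widetilde W\circ\omega$ in \eqref{hess}. Stokes' theorem gives
\[
\Big|\int\widetilde W(\omega(y))\Psi(y)\,dy\Big|=\Big|2\iint_\Omega F^2\,\bar\partial\widetilde W\Big|\le\iint_{\Omega\setminus Q}|F|^2 .
\]
The second derivative is therefore at most $-\frac{2c}\pi\iint_Q|F|^2$, and
\[
r(\mu_\tau)\ge(1-\tau)r(\mu_0)+\tau r(\mu_1)+\frac c\pi\,\tau(1-\tau)\iint_Q|G_{\mu_1}-G_{\mu_0}|^2 .
\]
This extends to all $\mu_0,\mu_1\in\M$ by $d$-continuity and Fatou's lemma. The last integral vanishes only if $\mu_0=\mu_1$.

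\section{Proof of Proposition~\ref{region}}\label{Aregion}

The feasible set in \eqref{program} is weakly compact, because $f(x)=o(x)$. The truncation used for \eqref{usc} shows that $r$ is upper semicontinuous on it. So a maximizer exists, and it is unique by Proposition~\ref{concave}.

The law $\nu[\mu_G]$ is $\nu[\delta_0]$ dilated by $1+P$, so $r(\mu_G)=C$. Thus $\mu_G$ is the maximizer under the power constraint alone, and the SMI constraint is active for $S\ge S_G$. Distinct values of $S\ge S_G$ therefore have distinct maximizers. Strict concavity of $R$ follows from that of $r$.

If $S=S_{\max}$, every feasible input has $\mu_\X=\delta_P$. The claims then follow from \eqref{upper}, \eqref{usc} and Proposition~\ref{rate}. Assume from now on that $S<S_{\max}$, and choose $P'<P$ with $f(P')>S$.

\emph{Achievability.} The law $(1-\epsilon)\mu_S+\epsilon\delta_{P'}$ satisfies both constraints strictly. Approximate it in $d$ by spectra of $K\times N$ matrices, apply Proposition~\ref{rate}, and let $\epsilon\to0$.

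\emph{Converse.} By concavity and strict feasibility, there are $\alpha,\beta\ge0$ such that
\[
\mathcal L(\mu)=r(\mu)+\beta\Big(\int f\,d\mu-S\Big)-\alpha\Big(\int x\,d\mu-P\Big)
\]
has maximum $R(S)$ on $\M$, attained only at $\mu_S$. We have $\alpha>0$, since $r$ is unbounded above on $\M$.

Define $\mathcal L_K(\X)$ from $\mathcal L(\mu_\X)$ by replacing $r(\mu_\X)$ with $j_K(\X)-\chi_0$. By \eqref{upper}, every feasible input has rate at most $\E\mathcal L_K(\X)+o(1)$. Also, $\mathcal L_K(\X)\to-\infty$ as $\int x\,d\mu_\X\to\infty$, uniformly in $K$. Compactness and \eqref{usc} now give $\limsup_K\sup_\X\mathcal L_K(\X)\le R(S)$, which proves the converse. This inequality is strict if $\mu_\X$ is kept outside a weak neighborhood of $\mu_S$. That proves the convergence in probability.

\section{Proofs of Propositions~\ref{closed} and~\ref{range}}\label{Aclosed}

\subsection{Removing the noise}
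\begin{lemma}\label{deconv}
If $b$ is admissible, then \eqref{mudef} defines a compactly supported $\mu\in\M$, and $G_{\nu[\mu]}(z(w))=(1-b(w))/c$ for $|w|>1$. The support of $\mu$ lies in the closure of the set of real values that $\omega$ takes at non-real $w$ with $|w|>\varrho$, together with the point $0$ if $b$ has a zero in $|w|\ge\varrho$.
\end{lemma}

\emph{Proof:} Let $D=\{w\in\Cp:\ |w|>\varrho,\ \im\omega(w)>0\}$. By (A1), $\omega$ is real on the finite boundary of $D$, so $\omega:D\to\Cp$ is proper. Its only pole in $|w|\ge\varrho$ is a simple pole at infinity. So the map has degree one and is a conformal bijection.

By (A2), the right side of \eqref{mudef} defines a holomorphic map from $\Cp$ to the lower half-plane. This map is analytic at infinity, where it behaves like $1/\omega$. It is therefore $G_\mu$ for a compactly supported probability measure $\mu$ on $\mathbb R$. Near a real point outside the set in the statement, the boundary preimages $w$ are real and $b(w)\ne0$. There $G_\mu$ has finite real boundary values, so $\mu$ has no mass. By (A2), this applies to every negative point.

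Finally, \eqref{mudef} gives $H_\mu(\omega(w))=z(w)$ for large $w$. Since $H_\mu$ is injective near infinity, $\omega(w)$ and $b(w)$ agree with the functions of Lemma~\ref{ds} at $z(w)$. Analytic continuation completes the proof. \hfill$\blacksquare$

We use the following \emph{perturbation test}. Let $\omega_0=A_0(w+\vartheta^2/w)+A_1$ with $A_1>2A_0\vartheta>0$, and let $0<\varrho'<\varrho<\vartheta$. Suppose that $(\omega-\omega_0)/(A_0w)$ is analytic and tends to zero uniformly on $|w|\ge\varrho'$. By Cauchy's estimates,
\[
\frac{\im\omega}{\im w}=A_0\Big(1-\frac{\vartheta^2}{|w|^2}+o(1)\Big)
\]
uniformly for non-real $w$ with $|w|\ge\varrho$. So (A1) holds eventually. At such $w$, the function $\omega$ can be real only near the circle $|w|=\vartheta$, where its values are close to the positive interval $[A_1-2A_0\vartheta,A_1+2A_0\vartheta]$. Thus $b$ is admissible provided that $\im b>0$ as in (A2). That condition always holds for \eqref{family}.

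For $p=\sqrt c$, the family \eqref{family} reduces to $\ell=1+P$ and
\begin{equation}\label{gauss}
b_G(w)=\frac{w+\theta\sqrt c}{w+\sqrt c},\qquad \omega_G(\theta u)=P(1+\sqrt c\,u)(1+\sqrt c/u).
\end{equation}
These functions correspond to $\mu_G$ and $\nu_G=\nu[\mu_G]$. The function $\omega_G$ has the form $\omega_0$ with $\vartheta=\theta$. By \eqref{qdef}, $\omega_G(-\theta/q_j)=-1/\lambda_j$.

\subsection{Proof of Proposition~\ref{closed}}
Let $\nu=\nu[\mu]$ and $G(w)=(1-b(w))/c$. The law $\nu$ is supported in the interval $z(\{|w|=1\})$. Integrating $G\,dz$ gives
\begin{equation}\label{series}
U_\nu(z(w))=\log(\ell pw)+\sum_{n\ge1}d_nw^{-n},\qquad d_1=\gamma,\qquad d_n=\frac{(-1)^n}{cn}\sum_{j=0}^JB_jg_j^n\quad(n\ge2).
\end{equation}
With $y=z(e^{i\phi})$, we also have $d_n=-\frac2n\int\cos n\phi\,d\nu$. So $\nu$ has mean $\ell(1+p^2-p\gamma)=1+P$, and $\mu$ has mean $P$.

\emph{An inequality for the output.} Put
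\[
V(y)=Ay-\sum_{j=1}^JB_j\log(y-z_j),\qquad A=\frac1{\ell p}\sum_{j=0}^J\frac{e_j}{g_j}>0,\qquad z_*=\max_{0\le j\le J}z_j .
\]
Note that $z_0=0$. From $(w+g_j)(1/w+g_j)=g_j(z(w)-z_j)/(\ell p)$ we obtain
\[
cG(w)+cG(1/w)+\kappa/z(w)=V'(z(w)).
\]
Hence $2c\re U_\nu(y)+\kappa\log y-V(y)$ is constant on the interval above. At any other $y=z(w)>z_*$, with $w$ real and $|w|>1$, its derivative is $c(G(w)-G(1/w))$. This has the sign of $1/w-w$. The constant is therefore the maximum over $(z_*,\infty)$.

Now expand the quadratic functional $\chi$ about $\nu$, and write the logarithmic energy of $\nu'-\nu$ as a Dirichlet integral. For every output law $\nu'$ carried by $(z_*,\infty)$, this gives
\begin{equation}\label{gibbs}
\chi(\nu')-\chi(\nu)\le\int V\,d(\nu'-\nu)-\frac c\pi\iint_{\Cp}|G_{\nu'}-G_\nu|^2 .
\end{equation}
Equality holds if $\nu'$ is supported in the same interval as $\nu$.

\emph{Optimality.} Let $\mu'\in\M$ have compact support, and put $\mu_\tau=\mu+\tau(\mu'-\mu)$. To the left of the support of $\nu$, the function $\omega(z)$ is real and has positive derivative, because it maps $\Cp$ to $\Cp$. By \eqref{match}, it maps $(-\infty,z_1]$ onto $(-\infty,-1/\lambda_1]$, and $z_j\le z_1$ for $j\ge1$.

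On the latter half-line we thus have $H_\mu'>0$ and $1+cG_\mu>0$. For small $\tau$, both inequalities persist for $\mu_\tau$ on a slightly longer half-line. Inverting $H_{\mu_\tau}$ shows that $G_{\nu[\mu_\tau]}$ is real and analytic near $(-\infty,z_1]$. So $\nu[\mu_\tau]$ is carried by $(z_*,\infty)$, and \eqref{var} continues analytically to each $z_j$ with $j\ge1$.

By Proposition~\ref{concave}, \eqref{gibbs} and \eqref{var},
\[
r(\mu')-r(\mu)\le\lim_{\tau\downarrow0}\frac{r(\mu_\tau)-r(\mu)}\tau\le\frac{d}{d\tau}\int V\,d\nu[\mu_\tau]\Big|_{\tau=0}=\int(Ax-\beta f)\,d(\mu'-\mu).
\]
By continuity, this holds for all $\mu'\in\M$. So $\mu$ maximizes $r+\beta\int f$ under the power constraint, and $\mu=\mu_S$ for $S=\int f\,d\mu$.

\emph{Evaluation.} The expansion $\log|y-y'|=\log(\ell p)-\sum_n\frac2n\cos n\phi\cos n\phi'$ shows that the double integral in $\chi(\nu)$ equals $\log(\ell p)-\frac12\sum_n nd_n^2$. Setting $w=-1/p$ in \eqref{series} gives $\int\log y\,d\nu=\log\ell+\sum_nd_n(-p)^n$. Summing the series yields \eqref{Rform}. The case $\ell=1$, $p=\sqrt c$ yields $\chi_0$. Finally, the real part of \eqref{pot} continues along $(-\infty,z_j]$. Combining it with \eqref{series} at $w=-1/g_j$ gives \eqref{Sform}.

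\subsection{Proof of Proposition~\ref{range}}
In each case we find $p_0<\sqrt c$ and a box $\prod_j[g_j^-,g_j^+]$ with two properties for all $p\in[p_0,\sqrt c]$. First, $b$ is admissible throughout the box. Second, $\omega(-1/g_j)+1/\lambda_j$ is negative on the face $g_j=g_j^-$ and positive on the face $g_j=g_j^+$.

The system \eqref{match} then has Brouwer degree one on the box. By the Leray--Schauder continuation principle, it has a connected set of solutions joining $p=\sqrt c$ to $p=p_0$. The value \eqref{Sform} is continuous on this set. So it takes every value between $S_G$ and its value at a solution with $p=p_0$.

(a) Since $q_j/\theta<\theta$, we can choose $0<g_j^-<q_j/\theta<g_j^+<\varrho'<\varrho<\theta$ with $\varrho'\ne\sqrt c$. The finite poles of $\omega$ lie among $0,-g_1,\dots,-g_J$. Indeed, if $p$ differs from $g_1,\dots,g_J$, then $zb-\kappa$ vanishes at $w=-p$ and cancels the pole of $b$ there.

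As $p\uparrow\sqrt c$, the function $(\omega-\omega_G)/w$ tends to zero on $|w|=\varrho'$, uniformly on the box. By the maximum principle, it does so on $|w|\ge\varrho'$. The perturbation test gives admissibility. The signs on the faces hold because $\omega_G(-1/g)$ is strictly increasing in $g\in(0,1)$.

At $p=p_0$ we have $\beta>0$ and $\nu\ne\nu_G$, so $R(S)<C$. The inequality $R(S)+\beta S\ge C+\beta S_G$ then gives $S>S_G$.

(b) Fix a small $p_0$ and numbers $\sqrt c<g^+<\varrho'<\varrho<1$, and put $g_j^+=g^+$. On $|w|\ge\varrho'$ we have $b=1+O(1/(P|w|))$, and hence $\omega=z+O(1)$. The constants do not depend on $J$, the $a_j$ or the $\lambda_j$. The perturbation test with $\omega_0=z$ gives admissibility for large $P$.

The value $z(-1/g^+)$ is positive and of order $P$, while $z(-1/g)\to-\infty$ as $g\to0$. So the signs on the faces hold if the $g_j^-$ are small enough.

At $p=p_0$ and for large $P$, Lemma~\ref{deconv} places the support of $\mu$ above $P(1-O(p_0))$. Since $f(P)-f(x)\le\log(P/x)$ for $x\le P$, we get $S_{\max}-S=O(p_0)$. It remains to choose $p_0$ so that this is at most $\eta$.

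\section{Proof of Proposition~\ref{exponent}}\label{Aexponent}

We use the Gaussian parameters in \eqref{gauss}. The implied constants do not depend on $n$, $\epsilon$, $\eta$ or $s$.

\subsection{Converse}
Let $\mu$ have mean at most $P$, and suppose that $C-r(\mu)\le\epsilon^2$. For $\nu_G$ we have $V(y)=y/\ell$, and \eqref{gibbs} holds for every output law. Thus
\begin{equation}\label{l2}
\iint_{\Cp}|G_{\nu[\mu]}-G_{\nu_G}|^2=O(\epsilon^2).
\end{equation}
Fix $\rho>1/\theta$, and put $n=\lceil\log(1/\epsilon)/(2\log\rho)\rceil$. Let $\Pi$ be the polynomial of degree $n$ defined by $\Pi(\omega_G(\theta u))=u^n+u^{-n}$. Put $M=\rho^n-\rho^{-n}$. The zeros of $\Pi^2+M^2$ are
\[
v_k=\omega_G(\theta u_k),\qquad u_k=\rho\,e^{i\pi(k-1/2)/n},\qquad k=1,\dots,2n.
\]
They satisfy $1/|\im v_k|=O(n)$. The residue of $\Pi^2/(\Pi^2+M^2)$ at $v_k$ is $\Pi(v_k)/(2\Pi'(v_k))=O(1/n)$.

We claim that
\begin{equation}\label{close}
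G_\mu(v_k)-G_{\mu_G}(v_k)=O(n\epsilon).
\end{equation}
By symmetry, take $\im u_k>0$. The point $z(\theta u_k)$ lies on a fixed ellipse around the support of $\nu_G$. It is the center of a disc in $\Cp$ with radius of order $1/n$. By \eqref{l2} and the mean value inequality, the functions $b(z)$ and $\omega(z)$ of $\mu$ differ from those of $\mu_G$ by $O(n\epsilon)$ on the concentric disc of half the radius.

Near the ellipse, $b_G$ and $d\omega_G/dz$ are bounded away from zero. Since $n^2\epsilon\to0$, Rouch\'e's theorem gives a point within $O(n\epsilon)$ of the center at which $\omega=v_k$. Applying \eqref{dseq} at that point proves \eqref{close}.

For $s\ge1/\lambda_1$ we have $|\Pi(-s)|\ge q^{-n}$. So $\Theta_s\triangleq1+M^2/\Pi(-s)^2\le1+(\rho q)^{2n}$. Consider
\[
\psi_s(x)=\frac{x}{s(x+s)}+\frac{\Theta_s\,x^2}{s^2(x+s)}\cdot\frac{\Pi(x)^2}{\Pi(x)^2+M^2}.
\]
The second term is nonnegative on $[0,\infty)$. It is $O(\Theta_ss^{-2}\rho^{-2n})$ on the support of $\mu_G$, where $|\Pi|\le2$. The poles at $x=-s$ cancel, so
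\[
\psi_s(x)=\text{const}+\frac{\Theta_s}{s^2}\,x+\sum_{k=1}^{2n}\frac{c_k}{x-v_k},\qquad c_k=O(\Theta_ss^{-2}).
\]
The linear term has a nonpositive integral against $\mu-\mu_G$. With \eqref{close}, we obtain
\[
\int\frac{x}{s(x+s)}\,d(\mu-\mu_G)\le O\big(s^{-2}\Theta_s(\rho^{-2n}+n^2\epsilon)\big).
\]
Now $\log(1+\lambda x)=\int_{1/\lambda}^\infty\frac{x\,ds}{s(x+s)}$, and $\rho^{-2n}$ is of order $\epsilon$. Therefore
\[
\int f\,d\mu-S_G\le O\big(n^2(\epsilon+q^{2n})\big)=O\Big(n^2\big(\epsilon+\epsilon^{\log(1/q)/\log\rho}\big)\Big).
\]
Take $\mu=\mu_S$ and $\epsilon^2=C-R(S)$, and then let $\rho\downarrow1/\theta$. This shows that the upper limit in \eqref{expo} is at most the stated value.

\subsection{Achievability}
For $n\ge3$ and real $\eta$, put $b_\eta=b_G-\eta w^{-n}$. Then
\[
\omega_\eta=\omega_G-\eta w^{-n}(2zb_G-\kappa)+\eta^2w^{-2n}z ,
\]
and $zb_G$ has poles only at $0$ and $\infty$. Fix $0<\theta_1<\varrho'<\varrho<\theta$. Suppose either that $n$ is fixed and $\eta$ is small, or that $n$ is large and $|\eta|\le\theta_1^n$. For non-real $w$ with $|w|\ge\varrho$,
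\[
\frac{\im b_\eta}{\im w}=\frac{\sqrt c}{\ell\,|w+\sqrt c|^2}+O\big(n|\eta||w|^{-n-1}\big)>0 .
\]
So $b_\eta$ is admissible by the perturbation test. Let $\mu_\eta$ be the resulting spectrum.

The output law of $\mu_\eta$ has Cauchy transform $G_{\nu_G}+\eta w^{-n}/c$. It therefore has the same mean as $\nu_G$ and is supported in the same interval. Thus $\mu_\eta$ has mean $P$, and equality in \eqref{gibbs} gives
\begin{equation}\label{loss}
C-r(\mu_\eta)=O(\eta^2).
\end{equation}

Put $w_j=\theta/q_j$, so that $\theta<w_1<\dots<w_J$, and fix $w_0\in(\theta,w_1)$. We have
\[
S(\eta)\triangleq\int f\,d\mu_\eta=\sum_ja_j\int_{1/\lambda_j}^\infty\Big(\frac1s+G_{\mu_\eta}(-s)\Big)ds .
\]
Let $\eta$ be complex with $|\eta|\le c_0w_0^n$, where $c_0$ is a small constant. For each $s\ge1/\lambda_1$, Rouch\'e's theorem gives a unique root of $\omega_\eta(w)=-s$ near the root $w\le-w_1$ of $\omega_G(w)=-s$. Through \eqref{mudef}, the integrand above extends analytically to these $\eta$ and is $O(s^{-2})$ uniformly. Cauchy's estimate gives
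\begin{equation}\label{gain}
S(\eta)=S_G+\eta S'(0)+O(\eta^2w_0^{-2n}).
\end{equation}
By \eqref{var}, continued along the negative axis, $S'(0)$ is found by integrating $w^{-n}dz/c$ from infinity. This gives
\[
S'(0)=\frac{(-1)^{n+1}\ell}{\sqrt c}\sum_ja_j\Big(\frac{w_j^{-n-1}}{n+1}-\frac{w_j^{1-n}}{n-1}\Big).
\]

If $q\le\theta$, then every $w_j\ge1$, and $S'(0)\ne0$ for $n=3$. Letting $\eta\to0$ with the sign of $S'(0)$ gives $C-R(S)=O((S-S_G)^2)$.

If $q>\theta$, then $w_1<1$, and $|S'(0)|$ is of order $w_1^{-n}/n$ for large $n$. Choose $w_0$ with $w_0^2>\theta_1w_1$, and take $\eta=\pm\theta_1^n$ with the sign of $S'(0)$. By \eqref{gain}, the SMI gain is of order $(\theta_1/w_1)^n/n$. By \eqref{loss}, the rate loss is $O(\theta_1^{2n})$. Since $R$ is nonincreasing, the lower limit in \eqref{expo} is at least $2\log\theta_1/\log(\theta_1/w_1)$. This tends to $2\log\theta/\log q$ as $\theta_1\uparrow\theta$.

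\section{Proof of Proposition~\ref{corner}}\label{Acorner}

Take $\mu_0=\delta_P$ in Appendix~\ref{Aconcave}. The derivative \eqref{first} equals $\int\varphi_\tau\,d(\mu_1-\mu_0)$, where $\varphi_\tau$ is \eqref{phi} formed from $\mu_\tau$. By \eqref{bounds}, $|\omega-x|\ge y\im b$ for real $x$. So $\im b\,\log|\omega-x|$ is bounded, uniformly in $\tau$ and locally uniformly in $x\ge0$. Dominated convergence shows that $\varphi$ is continuous and that $\varphi_\tau\to\varphi$ pointwise as $\tau\downarrow0$.

The derivative of $r(\mu_\tau)$ at $\tau=0$ is therefore $\int\varphi\,d(\mu_1-\delta_P)$. Since $\varphi$ grows logarithmically, concavity and $d$-continuity give
\begin{equation}\label{tangent}
r(\mu)-r(\delta_P)\le\int\varphi\,d(\mu-\delta_P)\qquad\text{for all }\mu\in\M .
\end{equation}

Let $\Phi(x)$ and $D(x)$ be the numerator and denominator on the right of \eqref{slope}. The curve $\omega(y)$ avoids the atom $P$, so $\varphi$ is smooth near $P$. As $f''(P)<0$, the ratio $\Phi/D$ is bounded near $P$. At infinity, $\Phi=O(x)$ and $D\sim f'(P)x$. Hence $\beta_*<\infty$.

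Amplifying a signal decreases neither its rate nor its SMI, so we need only consider spectra of mean $P$. For these, \eqref{tangent} gives
\[
r(\mu)-r(\delta_P)\le\int\Phi\,d\mu\le\beta_*\int D\,d\mu=\beta_*\Big(S_{\max}-\int f\,d\mu\Big).
\]
The choice $\mu=\mu_G$ shows that $\beta_*>0$. The limit in \eqref{slope} exists by concavity, and this inequality shows that it is at most $\beta_*$.

For the reverse inequality, fix $x>0$ with $x\ne P$. Take $x'$ near $P$ on the other side, and put $m=|x-P|/|x'-P|$. For small $\tau>0$, the measure
\[
\delta_P+\tau\big(\delta_x+m\delta_{x'}-(1+m)\delta_P\big)
\]
is a spectrum of mean $P$. As $\tau\downarrow0$, the ratio of its rate gain to its SMI loss tends to
\[
\frac{\Phi(x)+m\Phi(x')}{D(x)+mD(x')}.
\]
As $x'\to P$, this tends to $\Phi(x)/D(x)$. Taking the supremum over $x$ proves \eqref{slope}. The last claim follows from the concavity of $R$.

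\end{document}
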